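# Data Complexity of Cost-Based Semantics with Transitive Roles and Number Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-based semantics give meaning to inconsistent weighted description logic knowledge bases by charging an interpretation for each violation of an axiom or assertion. Their data complexity is at most $\Delta^p_2$ for $\mathcal{ALCHIO}$, which has neither transitive roles nor number restrictions. We add both features, reaching $\mathcal{SHOIQ}$, which contains the logic behind OWL DL. We determine the data complexity of bounded-cost satisfiability, of instance queries, and of possible answers to conjunctive queries.

When the cost bound is part of the input, satisfiability is ExpTime-complete for $\mathcal{SHOI}$ and NExpTime-complete for $\mathcal{SHOIQ}$. With a fixed ontology, it is thus as hard as classical satisfiability with an arbitrary one. The optimal-cost problems are complete for ExpTime and $\mathrm P^{\mathrm{NExp}}_{\parallel}$, respectively. The lower bounds need only a Horn ontology with one soft role inclusion. If transitivity is hard and soft role inclusions have simple left-hand sides, the same tasks stay in NP, coNP or $\Delta^p_2$, although finite interpretations no longer suffice. Finally, optimal-cost certain answering of conjunctive two-way regular path queries is ExpTime-complete in data complexity from $\text{DL-Lite}_{\mathrm{core}}$ to $\mathcal{SHOI}$.

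## 1 Introduction

In ontology-mediated query answering, a query is evaluated over a dataset (ABox) together with an ontology (TBox), usually written in a description logic (DL). The classical semantics becomes uninformative once the two contradict each other. Repair-based semantics (Lembo et al. 2010) respond by discarding facts while trusting the ontology. The cost-based semantics of Bienvenu, Bourgaux, and Jean (2024) also let the ontology have exceptions. Each axiom and assertion has a weight, either finite (*soft*) or infinite (*hard*), and an interpretation pays for every violation. Queries are evaluated over the interpretations whose cost is optimal or within a given bound.

Bienvenu and Manière (2025), henceforth BM, extended the framework to role inclusions. For $\mathcal{ALCHIO}$, they placed the data complexity in NP or coNP under a cost bound, and in $\Delta^p_2$ at optimal cost. Their proofs construct interpretations of polynomial size. They leave functionality and number restrictions open, since finite interpretations do not suffice there, and they do not treat transitive roles. Functionality and transitivity are both present already in OWL Lite. Neither raises the data complexity of classical satisfiability, which is in NP for all of $\mathcal{SHOIQ}$ by a result of Pratt-Hartmann (2009). One might therefore expect BM's bounds to extend to OWL.

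We show that they do not, and we identify the axioms responsible. Table 1 summarizes the results.

| | BCS$^k$, IQA$^k_p$, CQA$^k_p$ | IQA$^k_c$ | BCS, IQA$_p$, CQA$_p$ | IQA$_c$ | IQA$^{opt}_{p,c}$, CQA$^{opt}_p$ |
|---|---|---|---|---|---|
| $\mathcal{EL}_\bot$ to plain $\mathcal{SHOIQ}$ | NP | coNP | NP | coNP | $\Delta^p_2$ |
| $\mathcal{ELHI}^+_\bot$ to $\mathcal{SHOI}$ | NP | coNP | ExpTime | ExpTime | ExpTime |
| $\mathcal{ELHIF}^+_\bot$ to $\mathcal{SHOIQ}$ | NP | coNP | NExpTime | coNExpTime | $\mathrm P^{\mathrm{NExp}}_{\parallel}$ |

*Table 1: Data complexity, with $k\ge1$. Every entry is a completeness result. The NP, coNP and $\Delta^p_2$ lower bounds are inherited from $\mathcal{EL}_\bot$ (Bienvenu, Bourgaux, and Jean 2024; BM). The other bounds are Theorems 1–3. Plain TBoxes (Definition 3) include all $\mathcal{ALCHOIQ}$ TBoxes. The last row includes $\mathcal{SHIF}$ and $\mathcal{SHOIN}$, the logics of OWL Lite and OWL DL.*

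Section 4 proves the upper bounds. Optimal interpretations may be infinite, but we show that a finite optimum involves only polynomially many violations. For the tasks in the table, this settles the case of number restrictions left open by BM.

Section 5 proves the lower bounds. A soft inclusion above a transitive role can charge for pairs of individuals that are joined by a path of anonymous elements. Under a tight budget, the data then dictate which paths may exist, and this is enough to simulate exponential computations. The resulting problems are unconditionally outside P, and with functionality they are outside NP. Classical reasoning with the same TBoxes is polynomial in the data (Hustadt, Motik, and Sattler 2005).

Section 6 treats optimal-cost certain answers to conjunctive and path queries up to $\mathcal{SHOI}$. We do not classify certain answers to general conjunctive queries in the presence of number restrictions.

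**Related work.** The closest earlier results concern closed predicates and circumscription. Instance queries over $\mathcal{ALCHOIQ}$ with closed predicates are coNP-complete in data complexity (Lukumbuzya, Ortiz, and Šimkus 2024), and Gogacz et al. (2020) study models in which selected predicates are finite. Closed relations lead to ExpTime-hard data complexity when the theory may use relations of higher arity (Benedikt et al. 2016). We borrow from that work the idea of using individuals as addresses. Circumscribed guarded ontologies are harder still (Lutz and Manière 2024). Our lower bounds use only unary and binary predicates.

## 2 Preliminaries

**Description logics.** A *role* is a role name $r$ or its inverse $r^-$. Concepts are given by
$$C ::= \top \mid A \mid \{a\} \mid \neg C \mid C\sqcap C \mid {\ge} m\, r.C \qquad (m\ge 1),$$
with the usual abbreviations $\bot$, $\sqcup$, $\exists r.C$, $\forall r.C$ and ${\le}m\,r.C$. A TBox $\mathcal T$ is a finite set of concept inclusions (CIs) $C\sqsubseteq D$, role inclusions (RIs) $r\sqsubseteq s$, and transitivity axioms $t\circ t\sqsubseteq t$. The last two kinds are *role axioms*. In arguments we tacitly also use their converses, such as $r^-\sqsubseteq s^-$.

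Let $\sqsubseteq^*$ be the reflexive transitive closure of the RIs. A role is *transitive* if it has a transitivity axiom, and $r$ is *simple* if there is no transitive $t\sqsubseteq^* r$. These notions ignore the weights introduced below. We use the following logics.

- In $\mathcal{SHOIQ}$, the role in ${\ge}m\,r.C$ must be simple when $m\ge2$.
- $\mathcal{SHOI}$ allows only $m=1$, and $\mathcal{ALCHOIQ}$ has no transitivity axioms. $\mathcal{ALCHIO}$ has both restrictions.
- $\mathcal{ELHI}^+_\bot$ allows all role axioms, and concepts built from names, $\top$, $\bot$, $\sqcap$ and $\exists r.C$. Without inverses and role axioms, it is $\mathcal{EL}_\bot$.
- $\mathcal{ELHIF}^+_\bot$ adds $\mathsf{func}(r)$, that is $\top\sqsubseteq{\le}1\,r.\top$, for simple $r$.
- $\text{DL-Lite}_{\mathrm{core}}$ has only CIs $B\sqsubseteq B'$ and $B\sqcap B'\sqsubseteq\bot$, where $B,B'$ are names or concepts $\exists r.\top$.

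An ABox $\mathcal A$ is a non-empty finite set of assertions $A(a)$ and $r(a,b)$, and $\mathsf{Ind}(\mathcal A)$ is its set of individuals. Interpretations may be infinite. Every individual occurring in $\mathcal T$ or $\mathcal A$ denotes itself.

**Queries.** All queries are Boolean, and their individuals occur in the ABox. A *conjunctive query* (CQ) is an existentially closed, non-empty conjunction of concept and role atoms. An *instance query* (IQ) has one atom and no repeated variable. A *conjunctive two-way regular path query* (C2RPQ) may use regular expressions over roles in its binary atoms.

**Complexity classes and known results.** $\mathrm P^{\mathrm{NExp}}_{\parallel}$ is polynomial time with one round of parallel queries to an NExpTime oracle. Hardness refers to polynomial-time many-one reductions. The upper bounds use three known results.

**Fact 1** (Tobies 2001; Hladik 2004). In combined complexity, classical satisfiability is in NExpTime for $\mathcal{SHOIQ}$ with numbers in unary, and in ExpTime for $\mathcal{SHOI}$.

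**Fact 2** (Bednarczyk and Rudolph 2019). In combined complexity, entailment of C2RPQs with a bounded number of atoms is in ExpTime for $\mathcal{ZOI}$. This logic extends $\mathcal{ALCHIO}$ and allows regular expressions with concept tests $C?$ in concepts and queries.

Fact 2 applies to $\mathcal{SHOI}$: drop the transitivity axioms and, in concepts and queries, replace $r$ by the union of $r$ and all $t^+$ with $t\sqsubseteq^*r$ transitive. In both facts, distinctness of individuals can be enforced by CIs $\{a\}\sqcap\{b\}\sqsubseteq\bot$.

A set of vectors is *semilinear* if it is a finite union of sets $\{\mathbf b+\sum_i\lambda_i\mathbf p_i:\lambda_i\in\mathbb N\}$, each with finitely many *periods* $\mathbf p_i$, where all vectors have entries in $\mathbb N$. We write $\mathrm C^2$ for two-variable logic with counting quantifiers.

**Fact 3** (Benedikt, Kostylev, and Tan 2020). Let $\Phi$ be a $\mathrm C^2$ sentence and $\theta_1,\dots,\theta_d$ Boolean combinations of unary predicates. Let $\mathcal J$ range over the countable models of $\Phi$ in which all $\theta_i^{\mathcal J}$ are finite. Then the vectors $(|\theta_1^{\mathcal J}|,\dots,|\theta_d^{\mathcal J}|)$ form a semilinear set.

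Their Lemma 6 describes the possible cardinalities of all 1-types by an existential Presburger formula over $\mathbb N\cup\{\infty\}$. The form above follows by distinguishing which variables are infinite and applying the theorem of Ginsburg and Spanier (1966).

## 3 Cost-Based Semantics for Weighted KBs

We follow the definitions of BM. The only addition is the clause for transitivity, which counts pairs just as the clause for RIs does.

**Definition 1.** A *weighted knowledge base* (WKB) $\mathcal K=(\mathcal T,\mathcal A)_\omega$ has a weight function $\omega:\mathcal T\cup\mathcal A\to\mathbb N_{>0}\cup\{\infty\}$. The *violations* in $\mathcal I$ of $C\sqsubseteq D$, of $r\sqsubseteq s$ and of $t\circ t\sqsubseteq t$ are, respectively, the members of
$$C^{\mathcal I}\setminus D^{\mathcal I},\qquad r^{\mathcal I}\setminus s^{\mathcal I},\qquad (t^{\mathcal I}\circ t^{\mathcal I})\setminus t^{\mathcal I}.$$
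The *TBox cost* of $\mathcal I$ counts $\omega(\tau)$ for each violation of each $\tau\in\mathcal T$. Its *ABox cost* is the total weight of the assertions false in $\mathcal I$. The *cost* $\omega(\mathcal I)$ is the sum of the two, and $\mathit{optc}(\mathcal K)=\min_{\mathcal I}\omega(\mathcal I)$.

**Definition 2.** A query is *certain* (resp. *possible*) at bound $k$ if it holds in every (resp. some) interpretation of cost at most $k$. It is *optimal-cost certain* (resp. *possible*) if it holds in every (resp. some) interpretation of cost $\mathit{optc}(\mathcal K)$.

Bounded-cost satisfiability (BCS) asks whether $\mathit{optc}(\mathcal K)\le k$ for a given integer $k$. The problems CQA$_c$ and CQA$_p$ ask whether a CQ is certain or possible at a given bound, and IQA$_c$ and IQA$_p$ are their restrictions to IQs. A superscript $k$ means that the bound is fixed, and a superscript *opt* refers to optimal cost. In data complexity, the TBox, its weights and the query are fixed. ABox weights and input bounds are written in binary.

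**Definition 3.** A weighted TBox is *plain* if all its transitivity axioms are hard and $r$ is simple in each soft RI $r\sqsubseteq s$.

**Normal form.** For upper bounds we make some assumptions that affect neither plainness nor the answers to our problems.

Assertions about names occurring in neither the TBox nor the query can be satisfied for free, so we drop them. To retain all individuals, we add a hard assertion $\mathsf{Named}(a)$ for each individual of the original WKB. We count $\mathsf{Named}$ and the names in the query among the names of $\mathcal T$.

We then give each subconcept a name, defined by hard CIs. Every soft CI now has the form $A\sqsubseteq B$ with names $A,B$. The hard CIs are Boolean inclusions over concept names, definitions $A\equiv\{a\}$, and *restrictions* $A\sqsubseteq{\bowtie}m\,r.B$ with ${\bowtie}\in\{\le,\ge\}$. Non-simple roles occur only with ${\ge}1$ and ${\le}0$. For each $A\equiv\{a\}$, we add the hard assertion $A(a)$. When numbers are decreased below, ${\ge}m$ is true for $m\le0$ and ${\le}m$ is false for $m<0$.

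**Lemma 1.** Fix a weighted TBox and a CQ $q$. The least cost of an interpretation satisfying $q$ is the minimum of the optimal costs of polynomially many WKBs. If $q$ is an IQ, the least cost of an interpretation falsifying $q$ is the optimal cost of one WKB. These WKBs are computable in polynomial time and extend $\mathcal K$ only by hard assertions and fixed hard $\mathcal{EL}_\bot$ CIs.

*Proof.* For the first claim, map the variables of $q$ in all possible ways to $\mathsf{Ind}(\mathcal A)$ and $|q|$ fresh individuals. For each map, add the resulting atoms as hard assertions.

For the second claim, add a hard assertion $P_a(a)$, with $P_a$ fresh, for each individual $a$ of $q$. Put $P_x=\top$ for variables $x$. The atom $A(e)$ is excluded by $P_e\sqcap A\sqsubseteq\bot$, and $r(e,e')$ by $P_e\sqcap\exists r.P_{e'}\sqsubseteq\bot$. An interpretation falsifying $q$ satisfies this CI when each $P_a$ is read as $\{a\}$. ∎

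If $\mathit{optc}(\mathcal K)=\infty$, every interpretation is optimal, so every CQ is possible and none is certain. Otherwise the optimal-cost problems are the bounded-cost problems at bound $\mathit{optc}(\mathcal K)$.

## 4 Upper Bounds

This section proves the following two theorems.

**Theorem 1.** For plain $\mathcal{SHOIQ}$ TBoxes, BCS and CQA$_p$ are in NP, IQA$_c$ is in coNP, and CQA$^{opt}_p$ and IQA$^{opt}_c$ are in $\Delta^p_2$.

**Theorem 2.** Without the assumption of plainness, the following hold.

1. For $\mathcal{SHOI}$, the five problems of Theorem 1 are in ExpTime.
2. For $\mathcal{SHOIQ}$, BCS and CQA$_p$ are in NExpTime, IQA$_c$ is in coNExpTime, and CQA$^{opt}_p$ and IQA$^{opt}_c$ are in $\mathrm P^{\mathrm{NExp}}_{\parallel}$.
3. For $\mathcal{SHOIQ}$ and every fixed $k$, BCS$^k$ and CQA$^k_p$ are in NP and IQA$^k_c$ is in coNP.

### 4.1 Few Violations Suffice

Fix a weighted $\mathcal{SHOIQ}$ TBox in normal form, and let $n=|\mathsf{Ind}(\mathcal A)|$. Relative to a set $N$ of elements, a pair is *inner* if it lies in $N\times N$, and *outer* otherwise.

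A finite set $N$ is a *core* of $\mathcal I$ if $\mathcal I$ satisfies all hard TBox axioms, and every violation of a soft one is an element of $N$ or an inner pair. Finite supersets of cores are cores. An interpretation of finite TBox cost $c$ has a core of size at most $2c$. Conversely, a core $N$ bounds the TBox cost by $W|N|^2$, where $W$ is the sum of the finite TBox weights.

**Lemma 2.** There is a polynomial $p$, depending only on the weighted TBox, with the following property. Suppose $\mathit{optc}(\mathcal K)$ is finite, and let $b$ be the least ABox cost of an interpretation of finite cost. Then:

1. $b\le\mathit{optc}(\mathcal K)\le b+p(n)$;
2. every optimal interpretation has a core $N\supseteq\mathsf{Ind}(\mathcal A)$ with $|N|\le n+2p(n)$.

In exponential time, one can decide whether $\mathit{optc}(\mathcal K)$ is finite and, if so, compute $b$.

To prove the lemma, we describe cores by a fixed $\mathrm C^2$ sentence. We eliminate transitivity with automata, as Horrocks and Sattler (2004) and Kazakov (2008) do for classical role axioms. The new difficulty is that a soft axiom can be applied to a path only when its endpoints form an outer pair.

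Label an $r$-edge $(x,y)$ with the letter $(i,r,j)$, where the flag $i$ is 1 if $x\in N$ and 0 otherwise, and $j$ is the flag of $y$. Let $\mathit{Out}$ be the regular language of non-empty words whose first flag or last flag is 0. Let $(L_r)_r$ be the least family of languages in which $L_r$ contains all letters $(i,r,j)$ and the following inclusions hold:

| axiom | if hard | if soft |
|---|---|---|
| $r\sqsubseteq s$ | $L_r\subseteq L_s$ | $L_r\cap\mathit{Out}\subseteq L_s$ |
| $t\circ t\sqsubseteq t$ | $L_tL_t\subseteq L_t$ | $L_tL_t\cap\mathit{Out}\subseteq L_t$ |

**Lemma 3.** Every $L_r$ is regular.

*Proof.* Let $R$ be an equivalence class of the preorder $\sqsubseteq^*$, and assume the claim for all roles strictly below $R$. Write $s\preceq r$ if a possibly empty chain of hard RIs leads from $s$ to $r$. For $r\in R$, let $U_r$ be the union, over all $s\in R$ with $s\preceq r$, of:

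- the letters of $s$;
- $L_{s'}$ for each hard RI $s'\sqsubseteq s$ with $s'\notin R$;
- $L_{s'}\cap\mathit{Out}$ for each soft RI $s'\sqsubseteq s$ with $s'\notin R$.

Then $U_r$ is regular and contained in $L_r$. Put
$$U=\bigcup_{r\in R}U_r,\qquad G=(U\cap\mathit{Out})\cup\bigcup_{t\in R\text{ transitive}}U_t .$$
Let $O=G^+\cap\mathit{Out}$ if $R$ contains a transitive role, and $O=U\cap\mathit{Out}$ otherwise. We show that $L_r$ equals the regular language
$$L'_r=U_r\cup O\cup\bigcup_t(U_t\cup O)^+,$$
where $t$ ranges over the roles of $R$ that have a hard transitivity axiom and satisfy $t\preceq r$.

For $L'_r\subseteq L_r$, it suffices to prove $O\subseteq L_r$. A word of $\mathit{Out}$ that belongs to $L_s$ for one $s\in R$ belongs to $L_s$ for all $s\in R$. This settles the case without transitive roles. In the other case, it shows that each word of $G$ lies in $L_t$ for some transitive $t\in R$.

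Consider $g_1\cdots g_m\in O$ with all $g_i\in G$, and suppose its first flag is 0. All its non-empty prefixes are then in $\mathit{Out}$. By induction on $i$, the prefix $g_1\cdots g_i$ lies in every $L_s$ with $s\in R$: to append $g_{i+1}$, use the transitivity axiom of a role $t\in R$ with $g_{i+1}\in L_t$. If the last flag is 0, argue with suffixes.

For $L_r\subseteq L'_r$, we check the defining inclusions. The language $L'_r$ contains its letters and the contributions from lower classes, and it grows along hard RIs within $R$. We have $L'_r\cap\mathit{Out}\subseteq O$, which handles soft RIs. For transitive $t$ we have $L'_t\subseteq G^+$, which handles soft transitivity. If $t$ has a hard transitivity axiom, then $L'_t=(U_t\cup O)^+$ is closed under concatenation. ∎

For an interpretation $\mathcal J$ with a distinguished set $N$, define $\mathrm{cl}(\mathcal J)$ by putting $(x,y)$ into $r$ whenever some path from $x$ to $y$ spells a word of $L_r$. The definition is symmetric under inversion of roles. By construction, $\mathrm{cl}(\mathcal J)$ satisfies the hard role axioms and violates soft ones only on inner pairs. If $\mathcal J$ already has these properties, induction on the definition of the $L_r$ gives $\mathrm{cl}(\mathcal J)=\mathcal J$.

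Regard $N$ as a unary predicate. Let $\Phi$ be the $\mathrm C^2$ sentence with the following conjuncts.

1. The hard CIs, with $A\equiv\{a\}$ replaced by "$A$ has exactly one element", and the soft CIs restricted to elements outside $N$.
2. The hard RIs, and the soft RIs restricted to outer pairs.
3. For each restriction $A\sqsubseteq{\le}0\,r.B$, a simulation of an automaton for $L_r$, with one fresh unary predicate per state. Elements of $A$ carry the initial state, states propagate along edges according to the transitions, and no element of $B$ carries a final state.

**Lemma 4.**

(a) If $N$ is a core of $\mathcal I$, then $(\mathcal I,N)$ expands to a model of $\Phi$.

(b) Suppose $\mathcal J\models\Phi$, $N^{\mathcal J}$ is finite, and $a\in A^{\mathcal J}$ for each definition $A\equiv\{a\}$. Then $N^{\mathcal J}$ is a core of $\mathrm{cl}(\mathcal J)$, and $\mathrm{cl}(\mathcal J)$ differs from $\mathcal J$ only by additional pairs in non-simple roles.

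*Proof.* For (a), give each element the states reached on paths leading to it from $A^{\mathcal I}$. Since $\mathrm{cl}(\mathcal I)=\mathcal I$, an element with a final state is an $r$-successor of an element of $A^{\mathcal I}$. It therefore lies outside $B^{\mathcal I}$.

For (b), only RIs contribute to $L_r$ when $r$ is simple. By item 2, simple roles are thus unchanged. Hence the restrictions ${\le}m$ with $m\ge1$ are preserved. The restrictions ${\ge}m$ survive the addition of pairs, and item 3 guarantees the restrictions ${\le}0$. The remaining CIs do not mention roles, and the role axioms were discussed above. ∎

We next separate the data from the rest of a model, following the approach of Pratt-Hartmann (2009). Call a conjunct of $\Phi$ *local* if it is neither a restriction nor an "exactly one" statement. Each local conjunct is a universal condition on single elements or pairs. It remains true when all edges between two elements are deleted.

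A finite structure $\mathcal M$ for the signature of $\Phi$ is *admissible* if it satisfies the local conjuncts and all its elements are in $N$. Let $m^*$ exceed all numbers in $\mathcal T$. The *profile* of an element $a$ of $\mathcal M$ lists its unary predicates and, for every role $r$ and concept name $B$ of $\mathcal T$, the number
$$\min\bigl(m^*,\ |\{a'\in B^{\mathcal M}:(a,a')\in r^{\mathcal M}\}|\bigr).$$
The number $d$ of profiles is fixed. Let $\mathbf v(\mathcal M)\in\mathbb N^d$ count the elements of each profile.

**Lemma 5.** There is a semilinear set $Z\subseteq\mathbb N^{d+1}$ such that, for all admissible $\mathcal M$ and all $e\in\mathbb N$, the following are equivalent:

- $(\mathbf v(\mathcal M),e)\in Z$;
- $\mathcal M$ is an induced substructure of a model of $\Phi$ in which exactly $e$ elements of $N$ lie outside $\mathcal M$.

*Proof.* Introduce a unary predicate $Q_\pi$ for each profile $\pi$, and let $Q$ be their union. Let the $\mathrm C^2$ sentence $\Phi'$ state that:

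- the $Q_\pi$ are disjoint, and elements of $Q_\pi$ have exactly the unary predicates of $\Phi$ listed in $\pi$;
- no role contains a pair from $Q\times Q$;
- $\Phi$ holds, except that at elements of $Q_\pi$ the number in each restriction ${\bowtie}m\,r.B$ is decreased by the entry of $\pi$ for $(r,B)$.

Let $Z$ be the set that Fact 3 gives for $\Phi'$, the predicates $Q_\pi$, and $N\wedge\neg Q$.

Suppose $\mathcal M$ extends to a model of $\Phi$ as described. Passing to an elementary substructure that contains the finite set $N$, we may assume that the model is countable. Mark the elements of $\mathcal M$ with their profiles and delete the edges of $\mathcal M$. The result is a model of $\Phi'$ with vector $(\mathbf v(\mathcal M),e)$.

Conversely, take a model of $\Phi'$ with this vector. Identify $Q$ with the domain of $\mathcal M$ by a profile-preserving bijection, and insert the edges of $\mathcal M$. The local conjuncts hold inside $\mathcal M$ by admissibility, and elsewhere by $\Phi'$. Unary predicates are unchanged. The numbers of successors inside and outside $\mathcal M$ add up, so the restrictions hold. Truncation at $m^*$ does not affect comparison with a smaller number. ∎

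*Proof of Lemma 2.* Take an interpretation of finite cost with ABox cost $b$, and a core containing $\mathsf{Ind}(\mathcal A)$. Expand it to a model of $\Phi$, and let $\mathcal M$ be the restriction to $\mathsf{Ind}(\mathcal A)$. By Lemma 5, $(\mathbf v(\mathcal M),e)\in Z$ for some $e$.

Write this vector as $\mathbf b+\sum_i\lambda_i\mathbf p_i$. Set $\lambda_i$ to zero for every period that vanishes on the first $d$ coordinates. These coordinates are unchanged and sum to $n$, so the remaining coefficients sum to at most $n$. Thus $(\mathbf v(\mathcal M),e')\in Z$ for some $e'\le c(n+1)$, where $c$ is the largest entry in a fixed representation of $Z$.

Lemmas 5 and 4(b) now give an interpretation with ABox cost at most $b$ and a core of size at most $n+c(n+1)$. Item 1 follows with $p(n)=W(n+c(n+1))^2$. An optimal interpretation has ABox cost at least $b$, hence TBox cost at most $p(n)$. This gives item 2.

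Finally, consider the admissible $\mathcal M$ on $\mathsf{Ind}(\mathcal A)$ that satisfy the hard assertions and have $\mathbf v(\mathcal M)$ in the projection of $Z$. The same two lemmas show that $\mathit{optc}(\mathcal K)$ is finite iff such a structure exists, and that $b$ is the least ABox cost among them. They can be enumerated in exponential time. ∎

### 4.2 Plain TBoxes

*Proof of Theorem 1.* To decide BCS, guess an admissible $\mathcal M$ that contains $\mathsf{Ind}(\mathcal A)$ and has at most $n+2p(n)$ elements. Verify $(\mathbf v(\mathcal M),0)\in Z$ by guessing coefficients. Then check that the violations in $\mathcal M$ of assertions, soft CIs and soft RIs have total weight at most $k$.

If $\mathit{optc}(\mathcal K)\le k$, take an optimal interpretation with a core as in Lemma 2. Expanding it by Lemma 4(a) and restricting it to the core gives a successful guess.

Conversely, a successful guess extends to a model $\mathcal J$ of $\Phi$ in which $N$ is the domain of $\mathcal M$. By Lemma 4(b), $N$ is a core of $\mathrm{cl}(\mathcal J)$. The closure enlarges only non-simple roles. Since the TBox is plain, every violation in $\mathrm{cl}(\mathcal J)$ is already a violation in $\mathcal M$. So $\mathrm{cl}(\mathcal J)$ has cost at most $k$.

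Lemma 1 gives the bounds for CQA$_p$ and IQA$_c$. A finite optimal cost is at most $p(n)$ plus the sum of the finite ABox weights. Binary search with an NP oracle therefore computes it, which gives the $\Delta^p_2$ bounds. ∎

### 4.3 Arbitrary TBoxes

In general, paths outside the core can create violations inside it. We therefore record all relevant inner pairs and express the remaining conditions by a classical TBox.

A *diagram* $\mathcal D=(\mathcal M,X)$ consists of:

- a finite interpretation $\mathcal M$ that satisfies the hard RIs and whose domain $N$ contains the individuals of $\mathcal T$;
- for each transitive $t$, a relation $X_t$ with $t^{\mathcal M}\circ t^{\mathcal M}\subseteq X_t\subseteq N^2$. Here $X_{t^-}$ is the converse of $X_t$, and $X_t\subseteq t^{\mathcal M}$ if $t$ has a hard transitivity axiom.

Its *cost* is the total weight of the violations of soft CIs and RIs in $\mathcal M$, plus $\omega(\tau)\,|X_t\setminus t^{\mathcal M}|$ for each soft axiom $\tau=(t\circ t\sqsubseteq t)$.

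If $N$ is a non-empty core of $\mathcal I$ containing the individuals of $\mathcal T$, the *diagram of $\mathcal I$ on $N$* has $\mathcal M=\mathcal I|_N$ and $X_t=(t^{\mathcal I}\circ t^{\mathcal I})\cap N^2$. Its cost equals the TBox cost of $\mathcal I$.

We treat the elements of $N$ as individuals, and also write $N$ for the disjunction of their nominals. Let $\mathcal J[\mathcal M]$ result from $\mathcal J$ by replacing the inner pairs of each role with those of $\mathcal M$.

**Lemma 6.** From a diagram $\mathcal D$, one can compute in polynomial time a classical $\mathcal{SHOIQ}$ TBox $\mathcal T_{\mathcal D}$, which is in $\mathcal{SHOI}$ if $\mathcal T$ is, such that:

(a) if $\mathcal J\models\mathcal T_{\mathcal D}$, the TBox cost of $\mathcal J[\mathcal M]$ is at most the cost of $\mathcal D$;

(b) if $\mathcal D$ is the diagram of $\mathcal I$ on $N$, then $\mathcal I=\mathcal J[\mathcal M]$ for some model $\mathcal J$ of $\mathcal T_{\mathcal D}$.

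*Proof.* Let $a,a'$ range over $N$ and $t$ over the transitive roles. The TBox $\mathcal T_{\mathcal D}$ contains:

1. all role axioms, hard Boolean CIs and definitions $A\equiv\{a\}$ of $\mathcal T$;
2. $\{a\}\sqsubseteq A$ if $a\in A^{\mathcal M}$, and $\{a\}\sqsubseteq\neg A$ otherwise;
3. $A\sqcap\neg N\sqsubseteq C$ for each soft CI or restriction $A\sqsubseteq C$;
4. $\{a\}\sqsubseteq{\bowtie}(m-j)\,r.(B\sqcap\neg N)$ for each restriction $A\sqsubseteq{\bowtie}m\,r.B$ and each $a\in A^{\mathcal M}$, where $a$ has exactly $j$ $r$-successors in $B$ in $\mathcal M$;
5. $\{a\}\sqsubseteq\forall t.\neg\{a'\}$ if $(a,a')\notin X_t$;
6. $\neg N\sqcap\exists t^-.\{a'\}\sqsubseteq\exists t^-.\{a\}$ if $(a,a')\in t^{\mathcal M}$.

(a) By items 1–4, $\mathcal J[\mathcal M]$ satisfies the hard CIs and violates soft CIs exactly where $\mathcal M$ does. All RIs hold on outer pairs, and on inner pairs they behave as in $\mathcal M$.

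Now let $(x,y)$ and $(y,z)$ be $t$-edges of $\mathcal J[\mathcal M]$. If both are inner, then $(x,z)\in X_t$. If both are outer, then $(x,z)\in t^{\mathcal J}$. This pair is retained if it is outer, and lies in $X_t$ by item 5 if it is inner. If only $(x,y)$ is inner, then $z\notin N$, and item 6 supplies the edge $(x,z)$. The remaining case is symmetric, using $t^-$. So all violations of transitivity lie in $X_t\setminus t^{\mathcal M}$.

(b) Obtain $\mathcal J$ from $\mathcal I$ by deleting all inner pairs and then closing under all role axioms, hard and soft. The outer pairs of $\mathcal I$ already satisfy all RIs. Hence $(x,y)\in r^{\mathcal J}$ iff $(x,y)$ is an outer pair of $r^{\mathcal I}$, or there are a transitive $t\sqsubseteq^*r$ and a path $x=x_0,\dots,x_m=y$ of outer pairs of $t^{\mathcal I}$, with $m\ge1$. If $r$ is transitive, we may take $t=r$.

Consider such a path. If $x\notin N$, every pair $(x,x_i)$ is outer and so cannot violate transitivity in $\mathcal I$. By induction $(x,y)\in t^{\mathcal I}$, and then $(x,y)\in r^{\mathcal I}$. The case $y\notin N$ is symmetric. Thus $\mathcal J$ and $\mathcal I$ agree on outer pairs, which gives $\mathcal I=\mathcal J[\mathcal M]$ and items 1–4.

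If $x,y\in N$, then $x_1\notin N$, so $(x_1,y)\in t^{\mathcal I}$ by the previous argument. Hence $(x,y)\in X_t$, which proves item 5. Item 6 holds because $\mathcal I$ violates transitivity on no outer pair. ∎

*Proof of Theorem 2.* By Lemmas 2 and 6, $\mathit{optc}(\mathcal K)\le k$ iff there is a diagram $\mathcal D$ such that:

- $N\supseteq\mathsf{Ind}(\mathcal A)$ and $|N|\le n+2p(n)$;
- the cost of $\mathcal D$ plus the ABox cost of $\mathcal M$ is at most $k$;
- $\mathcal T_{\mathcal D}$ is satisfiable.

There are exponentially many such diagrams, each of polynomial size. Fact 1 places BCS in ExpTime for $\mathcal{SHOI}$ and in NExpTime for $\mathcal{SHOIQ}$. Lemma 1 transfers these bounds to CQA$_p$ and the complement of IQA$_c$.

For optimal cost, ask whether $\mathit{optc}(\mathcal K)$ is finite. For each $j\in\{0,\dots,p(n)\}$, also ask whether some interpretation has cost at most $b+j$, and whether some such interpretation satisfies (resp. falsifies) the query. By Lemma 2, the answers determine the result. Each question can be decided by first computing $b$ in exponential time. The questions are therefore in ExpTime or NExpTime, respectively, and can all be asked in parallel. This proves items 1 and 2.

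For item 3, an interpretation of cost at most $k$ has a non-empty core of constant size containing the individuals of $\mathcal T$. Guess a diagram $\mathcal D$ of that size, using ABox individuals or fresh ones. Also guess a set $V$ of assertions whose weight, added to the cost of $\mathcal D$, is at most $k$. Check that the role assertions of $\mathcal A\setminus V$ on inner pairs hold in $\mathcal M$. Then check that the rest of $\mathcal A\setminus V$ is satisfiable with $\mathcal T_{\mathcal D}$. Lemma 6 gives correctness. Up to renaming individuals, there are only finitely many TBoxes $\mathcal T_{\mathcal D}$, so the last test is in NP by Theorem 1 with all weights infinite. Lemma 1 again covers the queries. ∎

## 5 Lower Bounds

The next two theorems show that neither condition in the definition of plain TBoxes can be dropped.

**Theorem 3.** There are a weighted $\mathcal{ELHI}^+_\bot$ TBox $\mathcal T_0$ and a weighted $\mathcal{ELHIF}^+_\bot$ TBox $\mathcal T_1$, each with one RI as its only soft axiom, such that for suitable fixed IQs:

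1. for $\mathcal T_0$, the problems BCS, IQA$_p$, IQA$_c$, IQA$^{opt}_p$ and IQA$^{opt}_c$ are ExpTime-hard;
2. for $\mathcal T_1$, BCS and IQA$_p$ are NExpTime-hard, IQA$_c$ is coNExpTime-hard, and IQA$^{opt}_p$ and IQA$^{opt}_c$ are $\mathrm P^{\mathrm{NExp}}_{\parallel}$-hard.

This holds even if all finite weights are at most 3 and cost bounds are written in unary.

**Theorem 4.** The same lower bounds hold for TBoxes of these logics whose only soft axioms are transitivity axioms.

### 5.1 An Auxiliary Problem

A *specification* is a formula $\varphi=\kappa_1\wedge\dots\wedge\kappa_\ell$ whose clauses have one to three literals. Its variables include disjoint lists $\mathbf x,\mathbf y_1,\mathbf y_2$ of equal length and a further variable $o$. By adding tautologies, we ensure that $\kappa_1=o\vee\neg o$, that every variable occurs in a clause, and that $\ell$ is even.

A *solution* consists of a set $V$, a root $v_0\in V$, maps $\sigma_1,\sigma_2:V\to V$, and satisfying assignments $(\alpha_v)_{v\in V}$ of $\varphi$ such that
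$$\alpha_{v_0}(o)=1,\qquad \alpha_{\sigma_j(v)}(\mathbf x)=\alpha_v(\mathbf y_j)\quad(v\in V,\ j=1,2).$$
It is *rigid* if both maps are injective and $v_0$ is the only node at which $o$ is true.

**Lemma 7.** Existence of a solution is ExpTime-hard. Existence of a rigid solution is NExpTime-hard.

*Proof.* With auxiliary variables, a specification can express any condition on $\mathbf x,\mathbf y_1,\mathbf y_2,o$ given by a polynomial-size circuit.

For the first claim, take an alternating polynomial-space machine for an ExpTime-hard language (Chandra, Kozen, and Stockmeyer 1981). Assume that it branches binarily and halts on all branches. Let $\varphi$ state that $\mathbf x$ is a configuration whose state is not rejecting, and is the initial configuration if $o$ holds. If $\mathbf x$ is universal, then $\mathbf y_1,\mathbf y_2$ are its two successors. If it is existential, then $\mathbf y_1=\mathbf y_2$ is one of its successors. If it is accepting, then $\mathbf y_1=\mathbf y_2=\mathbf x$. An accepting computation tree gives a solution, and unfolding a solution from its root gives an accepting computation tree.

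For the second claim, we reduce from tiling a $2^m\times2^m$ torus with a prescribed initial segment, where $m$ is in unary (Börger, Grädel, and Gurevich 1997). Each variable list encodes a position and a tile. Let $\varphi$ state that $\mathbf y_1$ and $\mathbf y_2$ are the right and upper neighbours of $\mathbf x$, with compatible tiles. It also states that $\mathbf x$ respects the initial segment, and that $o$ holds iff the position of $\mathbf x$ is $(0,0)$.

A tiling gives a rigid solution. For the converse, we use the uniqueness argument of Tobies (2000). In a rigid solution, every position is reached from the root. If two nodes have the same position, a single composition of the maps takes both to position $(0,0)$, hence to $v_0$. By injectivity, the nodes are equal. The solution thus defines a tiling. ∎

### 5.2 Representing Solutions

We represent an assignment by a chain of anonymous *cells*, one per clause. Each cell points to an ABox individual, its *label*, which assigns values to the variables of that clause. A node $v$ has three chains, of *sorts* 0, 1 and 2. The chain of sort $j\in\{1,2\}$ copies the chain of sort 0 and leads to the chain of sort 0 of $\sigma_j(v)$.

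Let $c$ range over $\{0,1,2\}$, $p$ over $\{0,1\}$, and $(c,c')$ over the four *moves* $(0,1),(1,0),(0,2),(2,0)$. We use these hard CIs:

$$\mathsf{Head}_c\sqsubseteq\mathsf{Cell}_{c,1},\qquad \mathsf{Head}_c\sqsubseteq\exists\mathsf{move}_{c,c'}.\mathsf{Head}_{c'}\tag{1}$$

$$\mathsf{Cell}_{c,p}\sqsubseteq\exists\mathsf{lab}_{c,p}.\mathsf{Lab}_c,\qquad \mathsf{Cell}_{c,p}\sqsubseteq\exists\mathsf{next}_{c,p}.\mathsf{Cell}_{c,1-p}\tag{2}$$

$$\mathsf{Lab}_i\sqsubseteq\mathsf{Lab},\qquad \mathsf{Lab}_i\sqcap\mathsf{Lab}_{i'}\sqsubseteq\bot,\qquad \mathsf{Cell}_{c,p}\sqcap\mathsf{Lab}\sqsubseteq\bot\tag{3}$$

$$\mathsf{Head}_0\sqcap\exists\mathsf{lab}_{0,1}.\mathsf{Origin}\sqsubseteq\exists\mathsf{pin}.\mathsf{Lab}_3\tag{4}$$

In (3), $i$ and $i'$ are distinct members of $\{0,1,2,3\}$. For rigid solutions we add

$$\mathsf{func}(\mathsf{move}_{c,c'}^-),\qquad\mathsf{func}(\mathsf{pin}^-).\tag{5}$$

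There are ten *test roles*, each with a list of *step roles*:

| test role | step roles |
|---|---|
| $\mathsf{adj}_{c,p}$ | $\mathsf{lab}_{c,p}^-$, $\mathsf{next}_{c,p}$, $\mathsf{lab}_{c,1-p}$ |
| $\mathsf{cmp}_{c,c'}$ | $\mathsf{lab}_{c,p}^-$, $\mathsf{next}_{c,p}^-$, $\mathsf{move}_{c,c'}$, $\mathsf{next}_{c',p}$, $\mathsf{lab}_{c',p}$ for both $p$; also $\mathsf{pin}$ if $c'=0$ |

For a test role $t$, a *$t$-path* is a non-empty path along step roles of $t$.

Given $\varphi$, the set $D$ of labels contains a special label $z$ of sort 3 and all triples $(c,i,\beta)$. Here $c$ is the sort, $i\in\{1,\dots,\ell\}$ is the position, and $\beta$ is an assignment to $o$ and the variables of $\kappa_i$ that satisfies $\kappa_i$. Positions are taken cyclically. Note that $|D|=O(\ell)$.

Each test role $t$ has a set $E_t$ of *allowed pairs*, where $j\in\{1,2\}$:

- For $\mathsf{adj}_{c,p}$: all pairs $((c,i,\beta),(c,i+1,\beta'))$ with $i\equiv p\pmod 2$.
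- For $\mathsf{cmp}_{0,j}$: all pairs $((0,i,\beta),(j,i',\beta'))$ in which $\beta$ and $\beta'$ agree on their common variables.
- For $\mathsf{cmp}_{j,0}$: all pairs $((j,i,\beta),(0,i',\beta'))$ with $\beta(y_{j,h})=\beta'(x_h)$ for every index $h$ at which both sides are defined, and all pairs $((j,i,\beta),z)$.

These sets are pairwise disjoint. Let $E$ be their union.

Let $\rho$ be a further individual and $d_0=(0,1,o\mapsto1)$. The ABox $\mathcal B_\varphi$ consists of the following hard assertions:

- $\mathsf{Lab}_i(d)$ for each label $d$ of sort $i$;
- $\mathsf{Origin}(d)$ for each $d=(c,i,\beta)$ with $\beta(o)=1$;
- $\mathsf{lab}_{0,1}(\rho,d_0)$ and $\mathsf{pin}(\rho,z)$.

We say that $\mathcal I$ *respects* $\varphi$ if $(d,d')\in E$ whenever some $t$-path leads from $d\in D$ to $d'\in\mathsf{Lab}^{\mathcal I}$ and has no interior element in $\mathsf{Lab}^{\mathcal I}$. In particular, such an element $d'$ must belong to $D$.

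**Lemma 8.** Suppose $\mathcal I$ satisfies (1)–(3), $\mathcal B_\varphi$ and $\mathsf{Head}_0(\rho)$, and respects $\varphi$. Then $\varphi$ has a solution. If $\mathcal I$ also satisfies (4) and (5), then $\varphi$ has a rigid solution.

*Proof.* Fix witness functions for the existential restrictions in (1) and (2), choosing $d_0$ as the $\mathsf{lab}_{0,1}$-witness of $\rho$. Write $\mu_{c,c'}$ for the witness function of $\mathsf{move}_{c,c'}$.

Starting at $x\in\mathsf{Head}_c^{\mathcal I}$, the witnesses give a *chain of sort $c$*: cells $x=x_1,x_2,\dots$ with $x_i\in\mathsf{Cell}_{c,\,i\bmod2}^{\mathcal I}$, pointing to elements $d_1,d_2,\dots\in\mathsf{Lab}_c^{\mathcal I}$. By (3), no cell is in $\mathsf{Lab}^{\mathcal I}$. Call the chain *good* if $d_1\in D$.

The sequence $d_i,x_i,x_{i+1},d_{i+1}$ is an $\mathsf{adj}_{c,\,i\bmod 2}$-path. In a good chain, induction therefore gives $(d_i,d_{i+1})\in E$ for all $i$. By (3), all the $d_i$ have sort $c$. Their positions are thus consecutive, so every position occurs.

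Now take a good chain at $x$, and the chain of sort $c'$ at $x'=\mu_{c,c'}(x)$, with cells $x'_h$ pointing to $d'_h$. For all $i$ and $h$,
$$d_i,\ x_i,\dots,x_1,\ x'_1,\dots,x'_h,\ d'_h$$
is a $\mathsf{cmp}_{c,c'}$-path. So $(d_i,d'_h)\in E$, and the second chain is good too.

Put $\sigma_j(v)=\mu_{j,0}(\mu_{0,j}(v))$. Let $V$ be the closure of $\{\rho\}$ under $\sigma_1,\sigma_2$, with root $\rho$. For $v\in V$, the chains at $v$ and at $\mu_{0,j}(v)$ are good. Every assignment in the first agrees with every assignment in the second. Assignments at the same position have the same domain, so the two chains contain the same assignments. These assignments therefore agree pairwise.

Their union $\alpha_v$ satisfies every clause. The definition of $E_{\mathsf{cmp}_{j,0}}$ gives $\alpha_{\sigma_j(v)}(\mathbf x)=\alpha_v(\mathbf y_j)$, and the choice of $d_0$ gives $\alpha_\rho(o)=1$. We have a solution.

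Under (5), the maps $\mu_{c,c'}$ are injective, and hence so are the $\sigma_j$. Suppose $v=\sigma_j(v')$ and $\alpha_v(o)=1$. The first label of the chain at $v$ is then in $\mathsf{Origin}^{\mathcal I}$. By (4), $v$ has a $\mathsf{pin}$-successor $z'\in\mathsf{Lab}_3^{\mathcal I}$. A $\mathsf{cmp}_{j,0}$-path leads from the first label of the chain at $\mu_{0,j}(v')$, through $\mu_{0,j}(v')$ and $v$, to $z'$. Hence $z'\in D$, and so $z'=z$. Now $\mathsf{pin}(\rho,z)$ and (5) give $v=\rho$. ∎

**Lemma 9.** If $\varphi$ has a solution, then (1)–(4), $\mathcal B_\varphi$ and $\mathsf{Head}_0(\rho)$ have a model $\mathcal I_\varphi$ in which $\mathsf{Lab}$ is $D$ and every $t$-path between two labels joins a pair of $E_t$. If the solution is rigid, $\mathcal I_\varphi$ also satisfies (5).

*Proof.* The domain consists of $D$ and all cells $[v,c,i]$ with $v\in V$ and $1\le i\le\ell$. We identify $\rho$ with $[v_0,0,1]$. Interpret $\mathsf{Lab}$ as $D$, and the $\mathsf{Lab}_i$ and $\mathsf{Origin}$ as asserted.

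With $p=i\bmod2$, the cell $[v,c,i]$ belongs to $\mathsf{Cell}_{c,p}$, and also to $\mathsf{Head}_c$ if $i=1$. It has a $\mathsf{next}_{c,p}$-edge to $[v,c,i+1]$. It has a $\mathsf{lab}_{c,p}$-edge to $(c,i,\beta)$, where $\beta$ is the appropriate restriction of $\alpha_v$. The remaining edges are:

- $\mathsf{move}_{0,j}$ from $[v,0,1]$ to $[v,j,1]$;
- $\mathsf{move}_{j,0}$ from $[v,j,1]$ to $[\sigma_j(v),0,1]$;
- $\mathsf{pin}$ from $[v,0,1]$ to $z$ when $\alpha_v(o)=1$.

Since $\ell$ is even, (1)–(4) hold. Rigidity gives (5).

An $\mathsf{adj}_{c,p}$-path starting at a label enters a cell of parity $p$, moves to the next cell, and exits to the label of that cell. It cannot continue, since that label has the other parity.

A $\mathsf{cmp}_{c,c'}$-path starting at a label enters a chain of sort $c$ and moves backwards in it. It can leave that chain only by its one $\mathsf{move}_{c,c'}$-edge. It then moves forwards in a chain of sort $c'$ and exits to one of its labels, or to $z$ if $c'=0$. It cannot continue, since $c'\ne c$.

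In both cases, the endpoints lie in $E_t$ by the definition of a solution. ∎

### 5.3 Enforcing the Allowed Pairs by Costs

*Proof of Theorem 3.* The TBox $\mathcal T_0$ contains (1)–(4). For each test role $t$ and each of its step roles $r$, it contains
$$r\sqsubseteq t,\qquad t\circ t\sqsubseteq t,\qquad t\sqsubseteq\mathsf u .$$
It also contains
$$\mathsf u\sqsubseteq\mathsf s,\qquad \mathsf{Lab}\sqcap\exists\mathsf s.\mathsf{Lab}\sqsubseteq\bot ,$$
and the following CIs, which start a simulation and evaluate NAND gates:
$$\exists\mathsf{start}^-.\mathsf{True}\sqsubseteq\mathsf{Head}_0,\qquad \mathsf{True}\sqcap\mathsf{False}\sqsubseteq\bot,$$
$$\exists\mathsf{in}_1.\mathsf{True}\sqcap\exists\mathsf{in}_2.\mathsf{True}\sqsubseteq\mathsf{False},\qquad \exists\mathsf{in}_j.\mathsf{False}\sqsubseteq\mathsf{True}\quad(j=1,2).$$
The RI $\mathsf u\sqsubseteq\mathsf s$ has weight 3, and all other axioms are hard. The TBox $\mathcal T_1$ adds (5), whose roles are simple.

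Call a specification *positive* if it has a solution (for $\mathcal T_0$) or a rigid solution (for $\mathcal T_1$). Take specifications $\varphi_1,\dots,\varphi_h$ and a NAND circuit with inputs $g_1,\dots,g_h$ and output $\mathsf{out}$. Use disjoint copies $D_i,E_i,\rho_i$ of the objects defined above. The ABox contains:

- each $\mathcal B_{\varphi_i}$, and hard assertions $\mathsf u(d,d')$ for all $(d,d')\in E_i$;
- hard assertions $\mathsf{start}(g_i,\rho_i)$, and hard assertions $\mathsf{in}_j(g,g')$ whenever $g'$ is the $j$th input of gate $g$;
- $\mathsf{True}(g_i)$ with weight 2, and $\mathsf{False}(g_i)$ with weight 1.

Put $\epsilon_i=1$ if $\varphi_i$ is positive, and $\epsilon_i=2$ otherwise.

**Claim.** The optimal cost is $\sum_i(3|E_i|+\epsilon_i)$. Every optimal interpretation satisfies $\mathsf{True}(g_i)$ if $\varphi_i$ is positive, and $\mathsf{False}(g_i)$ otherwise.

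Let $\mathcal I$ have finite cost. Charge to index $i$ the weights of the violated assertions about $g_i$, and of the violations of $\mathsf u\sqsubseteq\mathsf s$ whose first component lies in $D_i$. Nothing is charged twice.

Every $\mathsf u$-pair within $\mathsf{Lab}^{\mathcal I}$ is a violation. So $E_i$ contributes $3|E_i|$, and at least 3 more is charged if $\mathcal I$ does not respect $\varphi_i$. The charge in excess of $3|E_i|$ is bounded as follows.

- If $\mathsf{True}(g_i)$ holds, then $\mathsf{False}(g_i)$ fails and the excess is at least 1. In this case $\mathsf{Head}_0(\rho_i)$ holds. If $\varphi_i$ is not positive, Lemma 8 shows that $\mathcal I$ does not respect it, and the excess is at least 4.
- If $\mathsf{True}(g_i)$ fails, the excess is at least 2, with equality only if $\mathsf{False}(g_i)$ holds.

Thus the excess is at least $\epsilon_i$, and equality forces the stated value of $g_i$.

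It remains to attain the bound. Take the disjoint union of the $\mathcal I_{\varphi_i}$ for the positive $\varphi_i$. For every other $i$, add just the facts of $\mathcal B_{\varphi_i}$ and put $D_i$ into $\mathsf{Lab}$. These facts create no $t$-path between labels. Add the gates with their asserted edges and their values, where $g_i$ is true iff $\varphi_i$ is positive.

Interpret each test role as the transitive closure of the union of its step roles. Let $\mathsf u$ be the union of the test roles and the $E_i$, and let $\mathsf s$ be $\mathsf u$ without the pairs of labels. All hard axioms and assertions hold. By Lemma 9, the violations of $\mathsf u\sqsubseteq\mathsf s$ are exactly the pairs in the $E_i$. This proves the claim.

For the bounded-cost problems, take $h=1$, $\mathsf{out}=g_1$ and $k=3|E_1|+1$. An interpretation of cost at most $k$ exists iff $\varphi_1$ is positive. This holds iff $\mathsf{True}(\mathsf{out})$ is possible, and iff $\mathsf{False}(\mathsf{out})$ is not certain. Lemma 7 gives the stated bounds.

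For optimal cost, induction over the circuit shows that every optimal interpretation puts each gate into the concept for its correct value, and hence not into the other. So $\mathsf{True}(\mathsf{out})$ is certain iff it is possible iff the circuit accepts. For $\mathcal T_0$, the case $h=1$ gives ExpTime-hardness. For $\mathcal T_1$, take a $\mathrm P^{\mathrm{NExp}}_{\parallel}$ machine and an input. Translate its oracle queries into specifications by Lemma 7, and its subsequent computation into a circuit over the answers. ∎

*Proof of Theorem 4.* Remove all axioms that mention $\mathsf u$ or $\mathsf s$. Give each transitivity axiom weight 3, and add the hard CI $\mathsf{Lab}\sqcap\exists t.\mathsf{Lab}\sqsubseteq\bot$ for each test role $t$. For each allowed pair $(d,d')$ of $t$, replace $\mathsf u(d,d')$ by hard assertions $t(d,e)$ and $t(e,d')$, with a fresh individual $e$. Each allowed pair is again a forced violation.

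Suppose a $t$-path $d,x_1,\dots,x_m$ shows that a finite-cost $\mathcal I$ does not respect $\varphi_i$. Then $(d,x_1)\in t^{\mathcal I}$ and $(d,x_m)\notin t^{\mathcal I}$. The first pair $(d,x_j)$ outside $t^{\mathcal I}$ violates transitivity. It is not in $E_i$, because either $j=m$ or $x_j\notin\mathsf{Lab}^{\mathcal I}$. So at least 3 more is charged to $i$, as before.

To attain the bound, interpret $t$ as the transitive closure of its step roles and asserted edges, minus all pairs of labels. By Lemma 9, its violations are exactly its allowed pairs. The claim, and hence the rest of the proof, carries over. ∎

## 6 Certain Answers to Conjunctive and Path Queries

Paths can also be supplied by the query. Exponential data complexity then arises even in the weakest DL-Lite dialect considered by BM.

**Theorem 5.** Optimal-cost certain entailment of C2RPQs is ExpTime-complete in data complexity for every DL between $\text{DL-Lite}_{\mathrm{core}}$ and $\mathcal{SHOI}$. CQA$^{opt}_c$ is ExpTime-complete for every DL between $\mathcal{ELHI}^+_\bot$ and $\mathcal{SHOI}$.

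*Proof. Upper bound.* Compute $\mathit{optc}(\mathcal K)$ using Lemma 2 and Theorem 2. If it is infinite, $q$ is certain iff it holds over $\mathsf{Ind}(\mathcal A)$ with all predicates empty.

Otherwise, enumerate the diagrams from the proof of Theorem 2 for the bound $\mathit{optc}(\mathcal K)$. By Lemmas 2 and 6, $q$ fails in an optimal interpretation iff, for one of these diagrams, $\mathcal T_{\mathcal D}$ has a model $\mathcal J$ with $\mathcal J[\mathcal M]\not\models q$.

For each role name $r$, assert the pairs of $r^{\mathcal M}$ for a fresh role name $\hat r$. Obtain $q'$ from $q$ by replacing $r$ with
$$\hat r\ \cup\ (\neg N)?\cdot r\ \cup\ r\cdot(\neg N)?\,,$$
and $r^-$ with the converse expression. The query $q'$ is monotone in $\hat r$, which does not occur in $\mathcal T_{\mathcal D}$. So a countermodel may be assumed to interpret $\hat r$ exactly as asserted. In that case, $\mathcal J\models q'$ iff $\mathcal J[\mathcal M]\models q$. As $q'$ has the same number of atoms as $q$, Fact 2 decides in exponential time whether a countermodel exists.

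*Lower bound.* For CQs, use Theorem 3. For $\text{DL-Lite}_{\mathrm{core}}$, take (1)–(3) and replace each $A\sqsubseteq\exists r.B$ with $A\sqsubseteq\exists r.\top$ and $\exists r^-.\top\sqsubseteq B$. These CIs imply the original ones and hold in $\mathcal I_\varphi$. Add $\mathsf{Lab}\sqcap\mathsf{Lab}\sqsubseteq\bot$ with weight 1.

The ABox is hard. It consists of $\mathcal B_\varphi$, $\mathsf{Head}_0(\rho)$, and $\mathsf{bad}(d,d')$ for all $(d,d')\in D^2\setminus E$. The fixed query is
$$q=\exists x\,\exists y\ \bigl(\mathsf{bad}(x,y)\wedge R(x,y)\bigr),$$
where the regular expression $R$ describes the $t$-paths of all ten test roles.

The construction of Lemma 9 with a single node and arbitrary labels of the right sorts, starting with $d_0$, satisfies all hard axioms. With the asserted $\mathsf{bad}$-pairs added, it has cost $|D|$. Hence the optimal cost is $|D|$, and optimal interpretations interpret $\mathsf{Lab}$ as $D$.

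An optimal interpretation that falsifies $q$ therefore respects $\varphi$, and Lemma 8 gives a solution. Conversely, if $\varphi$ has a solution, then $\mathcal I_\varphi$ with the asserted $\mathsf{bad}$-pairs is optimal and falsifies $q$. So $q$ is certain iff $\varphi$ has no solution. ∎

The soft CI in the last reduction serves only to force $\mathsf{Lab}=D$. The reduction therefore also shows that C2RPQ entailment in $\text{DL-Lite}_{\mathrm{core}}$ with one closed concept name is ExpTime-hard in data complexity.

## 7 Conclusion

For satisfiability, instance queries and possible answers to CQs, the bounds known for $\mathcal{ALCHIO}$ survive number restrictions and extend to all plain $\mathcal{SHOIQ}$ TBoxes. Softening one inclusion above transitive roles can instead make bounded-cost satisfiability NExpTime-complete in the size of the data. Plainness is easy to check, and its condition on RIs parallels the simplicity condition that OWL DL already imposes on number restrictions.

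We have not classified certain answers to general CQs with number restrictions. At cost zero, that problem includes classical CQ entailment in $\mathcal{ALCHOIQ}$ (Rudolph and Glimm 2010). For $\mathcal{SHOI}$, our results on certain CQ answers concern optimal cost only. It would also be interesting to know whether the lower bounds need inverse roles, and whether Lemma 3 extends to soft role chains as in OWL 2.
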